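# A variational Bernstein–von Mises theorem for mixed memberships in multilayer networks with arbitrarily many layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each new layer of a multilayer network adds information about the community memberships of a vertex, but it also adds one degree parameter per vertex. For the multilayer degree-corrected mixed-membership model with $n$ vertices and $m$ dense layers, Xie and Huang gave a variational Bernstein–von Mises theorem for $m$ below $n$ by a polylogarithmic factor. We remove the upper bound on $m$ and allow the expected degree $D$ of a layer to diverge arbitrarily slowly, provided $mD\gg\log n$. We keep their variational family and fix the mean of the membership block at an estimator built from an exactly unbiased determinantal equation. The resulting variational marginal is within $O_P(D^{-1/2})$ of the oracle-efficient Gaussian law in total variation, and its credible sets have asymptotically exact coverage. We also show that recentering is needed once $m$ is of order $D$, and that the optimal rate of the joint approximation is $\sqrt{m/D}$.

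## 1 Introduction

Relations among a fixed set of units are often recorded many times, as with daily traffic between stations or hourly messages between accounts. The resulting multilayer networks may have sparse layers, and far more layers than vertices. The degree-corrected mixed-membership model [10] describes each vertex by a probability vector over communities and an activity level. Its multilayer version (ML-DCMM) keeps the probability vectors fixed and lets the other parameters change from layer to layer.

Xie and Huang [16] proposed a Gaussian variational posterior for the parameters of one vertex in this model. Their main result, Theorem 4.3 there, concerns dense layers with $m\ll n/(\log n)^{6\xi}$ for some $\xi>1$. It bounds the total variation distance to the efficient Gaussian law by $(m/n)^{1/4}(\log n)^{3\xi/2}$ and gives asymptotic normality of the variational mean.

The restriction on $m$ reflects the incidental parameter problem [12]. Estimating the degree parameters typically causes a bias of order $1/n$ that does not average out over layers, whereas the standard error is of order $(mn)^{-1/2}$. There is also a technical obstacle. The proof in [16] shows that the whole posterior, of dimension $m+d-1$, is close to its Gaussian limit, and that approach is unavailable for large $m$.

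This paper overcomes both difficulties. With $D$ the order of the expected degree in one layer, our contributions are as follows.

1. We construct, from each layer, a statistic whose conditional mean is exactly proportional to the entrywise square of the membership vector. It yields an explicit estimator that attains the oracle covariance with no upper bound on $m$ (Theorem 4.1).
2. We prove that Gaussian variational inference finds the efficient marginal covariance for every $m$. Fixing its mean at the new estimator gives a variational Bernstein–von Mises (BvM) theorem with error $O_P(D^{-1/2})$. For the joint law we obtain the error $O_P(\sqrt{m/D})$, which in dense networks squares the rate of [16] and removes its logarithms (Theorem 4.2).
3. We show that without recentering the threshold for valid inference is $m\asymp D$. We also show that no data-dependent Gaussian law improves on the joint rate (Theorem 4.3).

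Section 2 sets up the model, Section 3 describes the method, and Section 4 states the results. Section 5 discusses limitations. The proofs are in the Supplementary Material and use no lemma of [16].

**Notations:** We write $[n]=\{1,\dots,n\}$, $e_k$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or spectral norm. Squares of vectors are entrywise, and $\circ$ is the entrywise product. Constants $c,C>0$, including those hidden in $O$, $\lesssim$ and $\asymp$, do not depend on $n$, $m$, the sparsity, or vertex and layer indices. We write $X=O_L(\delta)$ if $(\mathbb E\|X\|^p)^{1/p}\le C_p\delta$ for every fixed $p\ge1$.

## 2 Preliminaries

Let $f(\cdot;\mu)$ be a natural exponential family indexed by its mean, with natural parameter $\eta(\mu)$. Thus $\partial_\mu\log f(A;\mu)=\eta'(\mu)(A-\mu)$, and the variance is $1/\eta'(\mu)$.

**Definition 2.1 (ML-DCMM).** Fix $d\ge2$ and probability vectors $z_1,\dots,z_n\in\mathbb R^d$. The symmetric matrices $A^{(1)},\dots,A^{(m)}$ have independent entries
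$$A^{(t)}_{jl}\sim f(\cdot;P^{(t)}_{jl}),\qquad P^{(t)}_{jl}=\rho\,\theta^{(t)}_j\theta^{(t)}_l\,z_j^\top B^{(t)}z_l,\qquad j\le l,\ t\in[m].$$

Here $\rho\in(0,1]$ may depend on $n$, and [16] treats $\rho=1$. Put
$$D=n\rho,\qquad E^{(t)}=A^{(t)}-P^{(t)},\qquad y_j^{(t)}=\theta_j^{(t)}B^{(t)}z_j,\qquad w(s)=\rho\,\eta'(\rho s).$$
The pure nodes of community $k$ form the set $N_k=\{j:z_j=e_k\}$.

Fix a vertex $i$ and write $z_0=z_i$, $\theta_{0t}=\theta_i^{(t)}$ and $u_{0t}=\theta_{0t}z_0$, so that $P^{(t)}_{ij}=\rho\,u_{0t}^\top y_j^{(t)}$. A probability vector $z$ is determined by its first $d-1$ coordinates $z^*$ through $z=Jz^*+e_d$, where $J=[I_{d-1},-\mathbf 1]^\top$.

In the *oracle problem* the vectors $y_j^{(t)}$, $j\ne i$, are known. With $w_j^{(t)}=w(u_{0t}^\top y_j^{(t)})$, define
$$G_t=\frac1n\sum_{j\ne i}w_j^{(t)}y_j^{(t)}y_j^{(t)\top},\qquad \Delta_t=G_t-\frac{G_tz_0z_0^\top G_t}{z_0^\top G_tz_0},\qquad \xi_t=\frac1DG_t^{-1}\sum_{j\ne i}w_j^{(t)}y_j^{(t)}E_{ij}^{(t)},$$
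$$\mathcal I=\frac1m\sum_t\theta_{0t}^2J^\top\Delta_tJ,\qquad \psi=\frac1m\sum_t\theta_{0t}J^\top\Delta_t\xi_t .$$
The oracle efficient score for $z^*$ is $mD\psi$, and the efficient information is $mD\mathcal I$.

We use the unconstrained coordinates of [16]. Let $z(x)$, $x\in\mathbb R^{d-1}$, be the logistic stick-breaking map onto the open simplex. Let $\theta(\nu)=a+(b-a)/(1+e^{-\nu})$, where $0<a<b$. For $v=(x,\nu)$ put $\phi(v)=\theta(\nu)z(x)$. This is a diffeomorphism onto the interior of
$$\mathcal U=\{u\in[0,\infty)^d:a\le\mathbf 1^\top u\le b\},$$
with bounded derivatives of orders one to three. Let $v_{0t}=(x_0,\nu_{0t})=\phi^{-1}(u_{0t})$, let $\dot\phi_t$ be the Jacobian of $\phi$ there, and let $R$ be the Jacobian of $z^*(x)$ at $x_0$. Define
$$\Gamma_t=\dot\phi_t^\top G_t\dot\phi_t=\begin{bmatrix}H_t&\gamma_t\\ \gamma_t^\top&g_t\end{bmatrix},\qquad \mathcal I^*=\frac1m\sum_t\Big(H_t-\frac{\gamma_t\gamma_t^\top}{g_t}\Big)=R^\top\mathcal IR .$$
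The joint oracle information $\Lambda_0$ for $(x,\nu_1,\dots,\nu_m)$ is the matrix with quadratic form $\delta^\top\Lambda_0\delta=D\sum_t\delta_t^\top\Gamma_t\delta_t$, where $\delta_t=(\delta_x,\delta_{\nu_t})$.

## 3 Recentered Gaussian Variational Inference

The method uses $d$, $\rho$ and the constants in the assumptions of Section 4. Knowing $\rho$ amounts to knowing an interval for the unnormalized degree parameters, as in [16]. The first step is the spectral algorithm of Appendix B, which returns $N_1,\dots,N_d$ exactly with probability tending to one. We describe the remaining steps in terms of these sets, and drop $t$ when working within one layer.

### 3.1 Spectral-Assisted Likelihood

Let $r=\lceil nD^{-1/3}\rceil$. Split $N_k$ into its first $r$ elements $S_k^1$, its next $r$ elements $S_k^2$, and the rest $T_k$. For vertex sets $S,S'$ put
$$\bar A(S,S')=\frac1{\rho|S||S'|}\sum_{j\in S,\,l\in S'}A_{jl},$$
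and let $\tilde\theta(S)$ be the square root of $\bar A(S,S)$ after clipping it to $[a^2,b^2]$. For $j\ne i$, let $\tilde y_{jk}$ be $\bar A(j,T_k)/\tilde\theta(T_k)$ clipped to $[c_0a,b]$, where $c_0$ is the constant of Assumption 1. The spectral-assisted log-likelihood of [16], with these preliminary estimators, is the sum over $t$ of
$$\ell_t(u)=\sum_{j\ne i}\log f\big(A_{ij}^{(t)};\rho\,u^\top\tilde y_j^{(t)}\big),\qquad u=\theta_tz .$$
We write $\mathcal L_t(v)=\ell_t(\phi(v))$.

### 3.2 An Unbiased Estimating Equation

Let $\mathcal C$ consist of all vertices other than $i$ and those in the sets $S_k^h$. In each layer, proceed as follows.

**Weights.** Put $\tilde B_{kl}=\bar A(T_k,T_l)/\{\tilde\theta(T_k)\tilde\theta(T_l)\}$, and let $\tilde u$ minimize
$$\sum_k\{(\tilde Bu)_k-\bar A(i,S_k^1)/\tilde\theta(S_k^1)\}^2$$
over $u\in\mathcal U$. Put $\tilde w_j=w(\tilde u^\top\tilde y_j)$. Obtain $\tilde G$ from $n^{-1}\sum_{j\in\mathcal C}\tilde w_j\tilde y_j\tilde y_j^\top$ by raising all eigenvalues below $c_0^4a^2$ to that value. Set $W_j=2n^{-1}\tilde w_j\tilde G^{-1}\tilde y_j$.

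**Determinants.** Split $\mathcal C$ into $\mathcal C^1,\mathcal C^2$ by independent fair coins, tossed afresh for each layer. For $h=1,2$ and $k\in[d]$ let
$$\alpha^h=\sum_{j\in\mathcal C^h}W_j\bar A(i,j),\qquad M_k^h=\sum_{j\in\mathcal C^h}W_j\frac{\bar A(j,S_k^h)}{\tilde\theta(S_k^h)},\qquad \beta_k=\frac{\bar A(S_k^1,S_k^2)}{\tilde\theta(S_k^1)\tilde\theta(S_k^2)} .$$
The statistic $X_t\in\mathbb R^d$ of layer $t$ has coordinates
$$X_{tk}=\beta_k\prod_{h=1}^2\det\big[M_1^h,\dots,M_{k-1}^h,\alpha^h,M_{k+1}^h,\dots,M_d^h\big].\tag{3.1}$$

Each determinant is the numerator in Cramer's rule for expressing row $i$ through the rows of pure nodes. Its columns are conditionally independent, so it commutes with conditional expectation. It recovers $u_{0tk}$ up to a common factor and the unknown average degree parameter of $S_k^h$. A product of two such averages is the mean of an observed edge density. This is why we take two determinants and multiply by $\beta_k$.

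**Pooling.** Let $\check z$ be the probability vector with $\check z_k\propto(\sum_tX_{tk})_+^{1/2}$. Put
$$\tilde\Delta_t(z)=\tilde G_t-\frac{\tilde G_tzz^\top\tilde G_t}{z^\top\tilde G_tz},\qquad Q_t(z)=\tfrac12J^\top\tilde\Delta_t(z)\operatorname{diag}(z)^{-1},$$
and define the one-step estimator
$$\hat z^*=\check z^*+\Big\{\sum_t(\mathbf 1^\top\tilde u_t)^2J^\top\tilde\Delta_t(\check z)J\Big\}^{-1}\sum_tQ_t(\check z)X_t.\tag{3.2}$$
Let $\hat x$ satisfy $z(\hat x)=\hat z$. If a step is undefined or $\hat z$ is outside the open simplex, take $\hat z=\mathbf 1/d$. Lemma C.1 implies that $\mathbb E\,Q_t(z_0)X_t=0$ exactly, however poor the weights are.

### 3.3 Gaussian Variational Inference

Given prior densities $\pi_x$ and $\pi_\nu$, the posterior is
$$\Pi(x,\nu_1,\dots,\nu_m)\propto\pi_x(x)\prod_t\pi_\nu(\nu_t)e^{\mathcal L_t(x,\nu_t)}.$$
The structured family $\mathcal Q$ of [16] consists of the laws of
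$$x=\mu_x+L\varepsilon,\qquad \nu_t=\mu_t+s_t^\top\varepsilon+\sigma_t\varepsilon_t,\tag{3.3}$$
where $L$ is invertible, $\sigma_t>0$, and $(\varepsilon,\varepsilon_1,\dots,\varepsilon_m)$ is standard Gaussian. Write $\Sigma_x=LL^\top$.

A minimizer of $D_{\rm KL}(q\|\Pi)$ over $\mathcal Q$ is a **free** variational posterior. A minimizer subject to $\mu_x=\hat x$ is a **recentered** variational posterior. Recentering therefore only freezes $d-1$ coordinates in the optimization problem of [16].

### 3.4 Comparison With Prior Work

The table lists the closest results that allow unrestricted layer-specific degree parameters.

| Work | Model | Layers | Guarantee |
|---|---|---|---|
| He et al. [9] | Poisson latent space | $m\lesssim n$ | near-oracle error bound |
| Xie and Huang [16] | dense ML-DCMM | $m\ll n/(\log n)^{6\xi}$ | variational BvM |
| Xie and Huang [17] | dense latent space | $m\ll\sqrt n/\log n$ | vertex-wise normality |
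| This paper | dense or sparse ML-DCMM | no upper bound | variational BvM |

Park and Arroyo [14] study a larger ML-DCMM model, in which one reference layer fixes the scale of the memberships. They prove a minimax lower bound that does not improve with $m$. There is no conflict with our results because, like [16], we assume that every $B^{(t)}$ has unit diagonal.

Several ingredients have precedents. Moment equations free of fixed effects are the subject of functional differencing [2, 3], and Chen and Wu [5] obtain such equations from determinants in a network formation model. Higher-order orthogonalization is an approximate alternative [4], and the effect of the prior on incidental parameter bias is studied in [1]. One-step corrections have been applied to spectral estimators [18], variational estimators [15] and posteriors [19].

The stationarity equations of Gaussian variational inference appear in [13]. They are used in [11] when the whole posterior is nearly Gaussian, while [8] treats many groups with random effects. Our pure node search combines the simplex geometry of [10] with the use of Grothendieck's inequality in [7]. The new elements are the statistic (3.1), which is both exactly unbiased and efficient, and a layer-by-layer analysis of the variational problem that holds for every $m$.

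## 4 Theoretical Properties

**Assumption 1 (Network).** For a constant $0<c_0<(b-a)/2$:

(a) each $B^{(t)}$ is symmetric, has unit diagonal and entries in $[c_0,1]$, and has smallest singular value at least $c_0$;

(b) $\theta_j^{(t)}\in[a+c_0,b-c_0]$ for all $j$ and $t$;

(c) $|N_k|\ge c_0n$ for all $k$, the labels satisfy $\min N_1<\dots<\min N_d$, and every non-pure vertex has $\max_kz_{jk}\le1-c_0$;

(d) the vertex of interest has $\min_kz_{0k}\ge c_0$.

**Assumption 2 (Edge distribution).** On $\mathcal K=[c_0a^2,b^2]$, the function $w$ is defined and twice continuously differentiable, with $w\ge c_0$ and $|w|+|w'|+|w''|\le C_0$. Also $\mathbb E|E_{jl}^{(t)}|^p\le\rho\,p!\,C_0^p$ for all integers $p\ge1$.

This covers Poisson edges, Bernoulli edges with $\rho b^2$ bounded away from one, and, for $\rho=1$, smooth families with sub-exponential noise.

**Assumption 3 (Prior).** The densities $\pi_x$ and $\pi_\nu$ are fixed and positive. Their logarithms are concave and have bounded continuous second derivatives.

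For $\rho=1$, these assumptions correspond to those of [16]. We make explicit two requirements used in the proofs there: the degree parameters are interior, and the edge density is regular wherever the likelihood is evaluated. We do not need the clustering condition on mixed nodes or the eigengap condition of [16].

**Assumption 4 (Signal).** As $n\to\infty$, we have $D\to\infty$ and $mD/\log n\to\infty$.

In dense networks, Assumption 4 holds for every sequence $m=m_n\ge1$. Our first result concerns the center of the variational posterior.

**Theorem 4.1.** *Under Assumptions 1, 2 and 4,*
$$\hat z^*-z_0^*=\mathcal I^{-1}\psi+O_P\{D^{-1/6}(mD)^{-1/2}\},$$
*and*
$$\sqrt{mD}\,\mathcal I^{1/2}(\hat z^*-z_0^*)\Rightarrow N(0,I_{d-1}).\tag{4.1}$$

The next theorem is the main result.

**Theorem 4.2 (Variational BvM theorem).** *Under Assumptions 1–4, free and recentered variational posteriors exist, and any choice $q$ of either kind satisfies the following.*

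*(a) With no upper bound on $m$,*
$$\|(mD\Sigma_x)^{-1}-\mathcal I^*\|=O_P(D^{-1/2}).$$
*If $q$ is recentered, its marginal $q_x$ satisfies*
$$d_{\rm TV}\big(q_x,\ N(\hat x,(mD\mathcal I^*)^{-1})\big)=O_P(D^{-1/2}),$$
*and for fixed $\alpha\in(0,1)$ the credible set*
$$\{z(x):(x-\hat x)^\top\Sigma_x^{-1}(x-\hat x)\le\chi^2_{d-1,1-\alpha}\}$$
*contains $z_0$ with probability tending to $1-\alpha$.*

*(b) Suppose $m\le D$. With probability tending to one, $\sum_t\mathcal L_t(x,\nu_t)$ has a maximizer $\hat v$, taken subject to $x=\hat x$ in the recentered case. Moreover,*
$$d_{\rm TV}\big(q,\ N(\hat v,\Lambda_0^{-1})\big)=O_P\big(\sqrt{m/D}\big).$$

The last result explains why, for large $m$, we recenter and consider the marginal law. Put $\bar\gamma=m^{-1}\sum_t\gamma_t/g_t$.

**Theorem 4.3 (Sharpness).** *Suppose Assumptions 1–4 hold.*

*(a) If $m=o(D)$, the free variational estimator $z^*(\mu_x)$ satisfies (4.1) in place of $\hat z^*$.*

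*(b) Suppose $cD\le m\le D^C$. Let $\mu_x$ and $\mu_x'$ be the free variational means for $\pi_\nu=N(0,1)$ and $\pi_\nu=N(1,1)$. Then*
$$\mu_x'-\mu_x=-D^{-1}(\mathcal I^*)^{-1}\bar\gamma+o_P(D^{-1}).$$
*If $\|\bar\gamma\|\ge c$, then (4.1) fails for at least one of the two estimators.*

*(c) Let the edges be Poisson. For any data-dependent nondegenerate Gaussian law $q$, any data-dependent center $\hat v$, and all large $n$,*
$$\sup_{\theta_{01},\dots,\theta_{0m}\in[a+c_0,b-c_0]}\mathbb P\Big\{d_{\rm TV}\big(q,N(\hat v,\Lambda_0^{-1})\big)\ge c\min\big(1,\sqrt{m/D}\big)\Big\}\ge c .$$

*Remark 1.* The condition on $\bar\gamma$ is mild. For Poisson edges, $\gamma_t/g_t$ is a positive multiple, of order one, of $R^\top J^\top n^{-1}\sum_{j\ne i}y_j^{(t)}$. The condition therefore holds if $n^{-1}\sum_{j\ne i}(y_{j1}^{(t)}-y_{jd}^{(t)})$ is bounded below by a positive constant, that is, if community $1$ is better connected than community $d$ in every layer.

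## 5 Conclusion

Layer-specific degree parameters place no limit on the number of layers that can be pooled efficiently in the ML-DCMM model. They bias the variational mean once $m$ is of order $D$. The variational covariance remains correct, and an exact estimating equation supplies the right mean.

Some limitations remain. Our bounds hold in probability, while [16] states polynomial tail bounds. As in [16], the theory concerns global variational optima and interior membership vectors. Pure nodes are identified exactly, but mixed nodes near the boundary are not covered. Finally, the preliminary steps run in polynomial time but were designed for simple proofs, and we have not studied their numerical performance.

# Supplementary Material

## A Auxiliary Results

**Result A.1.** Consider at most $N$ distinct edges $e$, where $N\rho\ge1$, and weights $c_e$ jointly independent of these edges. If $c_e=O_L(\delta)$, then
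$$\sum_ec_eE_e=O_L(\delta\sqrt{N\rho}).$$
If $|c_e|\le C$, then
$$\mathbb P\Big(\Big|\sum_ec_eE_e\Big|>\tau\Big)\le2\exp\{-c\min(\tau^2/(N\rho),\tau)\}.$$
These are the inequalities of Rosenthal and Bernstein, applied conditionally on the weights under Assumption 2.

**Result A.2** ([6, Theorem 1.1]). For positive definite matrices $\Lambda,\Lambda_0$ of any size, with absolute constants,
$$d_{\rm TV}\{N(0,\Lambda^{-1}),N(0,\Lambda_0^{-1})\}\asymp\min\{1,\|\Lambda_0^{-1/2}(\Lambda-\Lambda_0)\Lambda_0^{-1/2}\|_{\rm F}\}.$$

We also record some consequences of Assumptions 1 and 2. Keeping only the pure nodes in the definition of $G_t$ gives $G_t\succeq c_0^4a^2I$. The points $v_{0t}$ lie in a fixed compact set. Hence $G_t$, $\Gamma_t$, $\mathcal I^*$ and $\mathcal I$ have eigenvalues of order one, and
$$\Lambda_0\asymp D\operatorname{diag}(mI_{d-1},I_m)\tag{A.1}$$
as quadratic forms. Compactness also gives, for all $v=(x,\nu)$,
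$$\begin{gathered}\|z(x)-z_0\|\asymp1\wedge\|x-x_0\|,\qquad|\theta(\nu)-\theta_{0t}|\asymp1\wedge|\nu-\nu_{0t}|,\\ \|\phi(v)-u_{0t}\|\asymp\|z(x)-z_0\|+|\theta(\nu)-\theta_{0t}|.\end{gathered}\tag{A.2}$$

## B Recovery of the Pure Nodes

Let $\|M\|_{\rm G}$ be the maximum of $\sum_{j,l}M_{jl}\langle p_j,p_l'\rangle$ over unit vectors $p_j,p_l'$. This norm is computable by semidefinite programming. Grothendieck's inequality gives $\|M\|_{\infty\to1}\le\|M\|_{\rm G}\le2\|M\|_{\infty\to1}$.

**Algorithm.** Fix a small constant $\epsilon>0$. For each layer and each pair $j\ne j'$, put $\mathcal R=[n]\setminus\{j,j'\}$ and do the following.

1. Let $\hat P$ minimize $\|A_{\mathcal{RR}}-M\|_{\rm G}$ over symmetric $M$ with entries in $\rho\mathcal K$.
2. Let $\hat U$ hold orthonormal eigenvectors for the $d$ eigenvalues of $\hat P$ that are largest in magnitude. Put $\Phi(p)=\sqrt n\,\hat U^\top p/\mathbf 1^\top p$.
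3. Among the points $\Phi(\hat P_{\mathcal Rl})$, $l\in\mathcal R$, keep those having at least $c_0n/2$ of these points within distance $2\epsilon$. Select $d$ kept points with the largest absolute determinant.
4. Vote for the pair if $\Phi(A_{\mathcal Rj})$ and $\Phi(A_{\mathcal Rj'})$ are within $\sqrt\epsilon$ of the same selected point. Otherwise, or if a step is undefined, vote against it.

Join $j$ and $j'$ if a majority of layers vote for the pair. Return the connected components with more than one vertex, ordered by their smallest elements.

**Lemma B.1.** *If $\epsilon$ is small enough and $D$ is large enough, the output is $N_1,\dots,N_d$ with probability at least $1-n^2e^{-cmD}$.*

**Proof.** Fix a layer and a pair. Result A.1 and a union bound over at most $4^n$ pairs of sign vectors give $\|E_{\mathcal{RR}}\|_{\infty\to1}\le Cn\sqrt D$ with probability at least $1-e^{-n}$. Work on this event.

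Since $P_{\mathcal{RR}}$ is feasible in step 1, $\|\hat P-P_{\mathcal{RR}}\|_{\infty\to1}\le Cn\sqrt D$. The entries of this difference are $O(\rho)$. Riesz–Thorin interpolation between the $1\to\infty$ and $\infty\to1$ norms gives
$$\|\hat P-P_{\mathcal{RR}}\|^2\le C\rho\,n\sqrt D=CD^{3/2}.$$

Let $Y$ have rows $y_l^\top$, $l\in\mathcal R$. By Assumption 1, $Y$ has singular values of order $\sqrt n$. The matrix $P_{\mathcal{RR}}$ has the same column space and $d$ nonzero singular values of order $D$. By the Davis–Kahan theorem, $\hat U^\top Y$ has singular values of order $\sqrt n$. Also, $\hat U$ equals $\hat P\hat U$ times a diagonal matrix of norm $O(1/D)$, so its rows have norm $O(n^{-1/2})$.

Put $V_k=\Phi(Ye_k)$. The matrix $V=[V_1,\dots,V_d]$ has singular values of order one. For each $l\in[n]$ we have $\Phi(P_{\mathcal Rl})=V\varpi_l$, where $\varpi_l$ is the probability vector with $\varpi_{lk}\propto z_{lk}\mathbf 1^\top Ye_k$. This point equals $V_k$ if $l\in N_k$. Otherwise its distance from $V_k$ is at least a constant $c_*>0$, which does not depend on $\epsilon$.

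The denominators in $\Phi$ are of order $D$, so
$$\sum_{l\in\mathcal R}\|\Phi(\hat P_{\mathcal Rl})-\Phi(P_{\mathcal Rl})\|^2\le CnD^{-2}\|\hat P-P_{\mathcal{RR}}\|^2\le CnD^{-1/2}.$$
Thus all but $o(n)$ points are within $\epsilon$ of their targets. It follows that every kept point is within $3\epsilon$ of the convex hull of the $V_k$, and that each $V_k$ is within $\epsilon$ of a kept point.

The selected points therefore form a matrix $VM+O(\epsilon)$, where the columns of $M$ are probability vectors and $|\det M|\ge1-C\epsilon$. By Hadamard's inequality each column has norm at least $1-C\epsilon$, so it is within $C\epsilon$ of a basis vector. These basis vectors are distinct because $|\det M|$ is close to one. Hence the selected points are within $C\epsilon$ of $V_1,\dots,V_d$ in some order.

The columns $A_{\mathcal Rj}$ and $A_{\mathcal Rj'}$ are independent of $A_{\mathcal{RR}}$, and $\sqrt n\hat U$ has bounded entries. By Result A.1, their images under $\Phi$ are within $\epsilon$ of their targets except with probability $Ce^{-cD}$. Choose $\epsilon$ so that $(C+1)\epsilon<\sqrt\epsilon<c_*-(C+1)\epsilon$. The layer then votes for the pair exactly when both vertices lie in the same $N_k$.

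Since $D\le n$, each vote is wrong with probability at most $Ce^{-cD}$. The layers are independent, so the majority is wrong with probability at most $2^m(Ce^{-cD})^{m/2}$. A union bound over pairs finishes the proof. ∎

By Lemma B.1 and Assumption 4, it suffices from now on to analyze the procedure that uses the true, deterministic sets $N_k$. Quantities computed from different layers are then independent.

## C Proof of Theorem 4.1

We begin with the preliminary estimators in one layer. For $S\subset N_k$, let $\bar\theta(S)$ be the average of $\theta_j$ over $S$. Since $B_{kk}=1$,
$$\mathbb E\bar A(S,S)=\bar\theta(S)^2,\qquad\mathbb E\bar A(j,S)=\bar\theta(S)y_{jk}.$$
We have $|T_k|\asymp n$, $r/n\asymp D^{-1/3}$, $r\rho\asymp D^{2/3}$ and $r^2\rho\ge D^{4/3}$. Clipping does not increase errors, so Result A.1 gives
$$\begin{gathered}\tilde\theta(T_k)-\bar\theta(T_k)=O_L(D^{-1}),\qquad\kappa_k^h:=\bar\theta(S_k^h)/\tilde\theta(S_k^h)=1+O_L(D^{-2/3}),\\ \tilde y_j-y_j=O_L(D^{-1/2}),\qquad\tilde B-B=O_L(D^{-1}).\end{gathered}\tag{C.1}$$

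Likewise $\bar A(i,S_k^1)/\tilde\theta(S_k^1)=(Bu_0)_k+O_L(D^{-1/3})$. The residual at $\tilde u$ is no larger than that at $u_0$, so $\tilde B(\tilde u-u_0)=O_L(D^{-1/3})$. Since $B^{-1}$ and $\mathcal U$ are bounded, $\tilde u-u_0=O_L(D^{-1/3})$. Consequently,
$$\tilde G=G+O_L(D^{-1/3}),\qquad K^h:=\sum_{j\in\mathcal C^h}W_jy_j^\top=I+O_L(D^{-1/3}).\tag{C.2}$$
Here the omitted vertices contribute $O(r/n)$ and the coin tosses contribute $O_L(n^{-1/2})$. Raising eigenvalues is a Frobenius projection onto a convex set containing $G$, so it does not increase the error. By clipping, $\tilde G$, $\tilde G^{-1}$, $nW_j$, $K^h$ and $\kappa_k^h$ are bounded by deterministic constants.

Let $\mathcal F_t$ be generated by the coins of layer $t$ and the following edges of that layer: those within $\mathcal C$, those within any single $S_k^h$, and those between $i$ and the sets $S_k^h$. The quantities $\tilde u$, $\tilde G$, $\kappa_k^h$ and $W_j$, $j\in\mathcal C$, are $\mathcal F_t$-measurable.

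**Lemma C.1.** *There is a bounded $\mathcal F_t$-measurable scalar $\lambda_t=\theta_{0t}^2+O_L(D^{-1/3})$ such that*
$$\mathbb E(X_t\mid\mathcal F_t)=\lambda_tz_0^2,\qquad Y_t:=X_t-\lambda_tz_0^2=2u_{0t}\circ\xi_t+O_L(D^{-2/3}).$$

**Proof.** The variable $\alpha^h$ uses edges between $i$ and $\mathcal C^h$. The variable $M_k^h$ uses edges between $S_k^h$ and $\mathcal C^h$, and $\beta_k$ uses edges between $S_k^1$ and $S_k^2$. These edge sets are disjoint from each other and from those generating $\mathcal F_t$. The variables are therefore conditionally independent, with conditional means
$$K^hu_0,\qquad\kappa_k^hK^he_k,\qquad\kappa_k^1\kappa_k^2,$$
respectively. Expression (3.1) is linear in each variable it contains. Hence
$$\mathbb E(X_{tk}\mid\mathcal F_t)=\kappa_k^1\kappa_k^2\prod_{h=1}^2\Big\{\det(K^h)\,u_{0k}\prod_{l\ne k}\kappa_l^h\Big\}=\lambda_tz_{0k}^2,$$
where $\lambda_t=\theta_{0t}^2\det K^1\det K^2\prod_l\kappa_l^1\kappa_l^2$ does not depend on $k$. Its stated properties follow from (C.1) and (C.2).

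Collect the variables $(\alpha^h,M^h,\beta)$ in a vector $Z$, with conditional mean $\bar Z$. Then $X_t=\mathsf F(Z)$ for a fixed polynomial map $\mathsf F$, and we have just shown that $Y_t=\mathsf F(Z)-\mathsf F(\bar Z)$. Let $Z_0$ be the point with $\alpha^h=u_0$, $M^h=I$ and $\beta=\mathbf 1$. Then $\bar Z-Z_0=O_L(D^{-1/3})$.

By Result A.1, the centered $\alpha^h$ are $O_L(D^{-1/2})$. The centered $M_k^h$ and $\beta_k$ are $O_L((rD)^{-1/2})$ and $O_L((r^2\rho)^{-1/2})$, hence both $O_L(D^{-2/3})$. Expand $\mathsf F$ at $\bar Z$ and replace its derivative by the derivative at $Z_0$. By Hölder's inequality the error is $O_L(D^{-1}+D^{-5/6})$. Thus
$$Y_t=u_0\circ\frac2D\sum_{j\in\mathcal C}\tilde w_j\tilde G^{-1}\tilde y_jE_{ij}+O_L(D^{-2/3}).$$
By Result A.1, replacing the weights by $w_jG^{-1}y_j$ costs $O_L(D^{-5/6})$. Restoring the $2dr$ omitted vertices costs $O_L(\sqrt{r\rho}/D)=O_L(D^{-2/3})$. ∎

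**Proof of Theorem 4.1.** Put $\delta_n=(mD)^{-1/2}$. The $Y_t$ are independent, centered and $O_L(D^{-1/2})$. Therefore
$$\frac1m\sum_tX_t=\Big(\frac1m\sum_t\lambda_t\Big)z_0^2+O_P(\delta_n).$$
The scalar factor exceeds $a^2/2$ with probability tending to one. Assumption 1(d) now gives $\check z-z_0=O_P(\delta_n)$.

The vectors $Q_t(z_0)Y_t-\theta_{0t}J^\top\Delta_t\xi_t$ are independent. They have mean exactly zero because $Q_t(z_0)$ is $\mathcal F_t$-measurable. They are $O_L(D^{-2/3})$ by Lemma C.1 and (C.2). Their average is thus $O_P(m^{-1/2}D^{-2/3})=O_P(D^{-1/6}\delta_n)$.

Near $z_0$, the maps $Q_t$ are Lipschitz with a deterministic constant. Replacing $z_0$ by $\check z$ therefore changes the average by at most $C\|\check z-z_0\|\,m^{-1}\sum_t\|Y_t\|=O_P(D^{-1/2}\delta_n)$. Hence
$$\frac1m\sum_tQ_t(\check z)Y_t=\psi+O_P(D^{-1/6}\delta_n).$$

Entrywise, $z_0^2/\check z=\check z-2(\check z-z_0)+(\check z-z_0)^2/\check z$. Since $\tilde\Delta_t(\check z)\check z=0$,
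$$\frac1m\sum_t\lambda_tQ_t(\check z)z_0^2=-\Big\{\frac1m\sum_t\lambda_tJ^\top\tilde\Delta_t(\check z)J\Big\}(\check z^*-z_0^*)+O_P(\delta_n^2).$$
The matrix in braces is $\mathcal I+O_P(D^{-1/3})$, and so is $m^{-1}$ times the matrix inverted in (3.2). Substituting the last two displays into (3.2) proves the expansion.

Finally, $\operatorname{var}(\xi_t)=G_t^{-1}/D$ and $\Delta_tG_t^{-1}\Delta_t=\Delta_t$, so $\sqrt{mD}\,\psi$ has covariance $\mathcal I$. It is a sum of independent centered terms whose third absolute moments total $O\{mn\rho\,(mD)^{-3/2}\}=o(1)$. Lyapunov's theorem gives (4.1). ∎

## D Proof of Theorem 4.2

We first bound each layer's likelihood through a random variable with bounded moments. We cannot work on an event where every layer behaves well, since no such event is likely when $m$ is very large.

**Lemma D.1.** *There are nonnegative $\zeta_t=O_L(1)$ such that, for all $v\in\mathbb R^d$,*
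$$cD\|\phi(v)-u_{0t}\|^2-C\zeta_t^2\le\mathcal L_t(v_{0t})-\mathcal L_t(v)\le CD\|\phi(v)-u_{0t}\|^2+C\zeta_t^2,\tag{D.1}$$
$$\|\nabla^2\mathcal L_t(v)+D\Gamma_t\|\le C\{\sqrt D\zeta_t+D\|\phi(v)-u_{0t}\|\},\qquad\|\nabla\mathcal L_t(v)\|\le C(D+\sqrt D\zeta_t).\tag{D.2}$$

**Proof.** Let $\ell^0$ be $\ell_t$ with $y_j$ in place of $\tilde y_j$, and put $\bar\ell(u)=\mathbb E\{\ell^0(u)-\ell^0(u_0)\}$. Then
$$\nabla\bar\ell(u)=-\rho\sum_{j\ne i}w(u^\top y_j)y_jy_j^\top(u-u_0).$$
Integration along segments gives $-\bar\ell(u)\asymp D\|u-u_0\|^2$ on $\mathcal U$. Also $\nabla\bar\ell(u_0)=0$ and $\nabla^2\bar\ell(u_0)=-DG_t$, and the derivatives of $\bar\ell$ up to order three are $O(D)$. Define
$$\zeta_t=D^{-1/2}\max_{k=1,2}\sup_{\mathcal U}\|\nabla^k(\ell_t-\bar\ell)\|.$$
Young's inequality gives (D.1). The chain rule and (A.2) give (D.2).

It remains to bound $\zeta_t$. For $k=1,2$,
$$\sup_{\mathcal U}\|\nabla^k(\ell_t-\ell^0)\|\le C\sum_{j\ne i}(|A_{ij}|+\rho)\|\tilde y_j-y_j\|.$$
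The $\tilde y_j$ are independent of row $i$, and $\sum_j(|A_{ij}|+\rho)=O_L(D)$ by Rosenthal's inequality. By (C.1) and Minkowski's inequality conditional on row $i$, the right side is $O_L(\sqrt D)$.

For $k=1,2,3$ and fixed $u$, Result A.1 gives
$$\nabla^k(\ell^0-\bar\ell)(u)=\sum_{j\ne i}E_{ij}\,w^{(k-1)}(u^\top y_j)\,y_j^{\otimes k}=O_L(\sqrt D).$$
Morrey's inequality states that $\sup_{\mathcal U}|h|^p\le C_p\int_{\mathcal U}(|h|^p+\|\nabla h\|^p)$ for $p>d$. Taking expectations in it makes the bound uniform in $u$ for $k=1,2$. ∎

Let $x^\circ=x_0$ in the free case and $x^\circ=\hat x$ in the recentered case. Put
$$\Omega^2=1+\frac1m\sum_t\zeta_t^2+D\|x^\circ-x_0\|^2,\qquad\omega_t=\zeta_t+\Omega .$$
By Theorem 4.1 and Lemma D.1,
$$\frac1m\sum_t\omega_t^p=O_P(1)\quad\text{for each fixed }p.\tag{D.3}$$
Write $v_t=(x,\nu_t)$.

**Lemma D.2.** *Variational minimizers exist, and each satisfies $D\,\mathbb E_q\|\phi(v_t)-u_{0t}\|^2\le C\omega_t^2$ for all $t$.*

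**Proof.** Up to a constant, the objective is $F=D_{\rm KL}(q_x\|\pi_x)+\sum_tF_t$, where
$$F_t=\mathbb E_qD_{\rm KL}\{q(\nu_t\mid x)\|\pi_\nu\}+\mathbb E_q\{\mathcal L_t(v_{0t})-\mathcal L_t(v_t)\}.$$
Given the data, each $\mathcal L_t$ is bounded. Log-concave densities are bounded and have exponential tails. Hence $F\to\infty$ when the mean diverges or the covariance leaves compact subsets of the positive definite cone. The family $\mathcal Q$ is closed among nondegenerate Gaussian laws, because it is defined by zeros of the precision matrix. So the minimum is attained in both problems.

Put $\varrho_t^2=\mathbb E_q\|\phi(v_t)-u_{0t}\|^2$ and $\varrho_0^2=\mathbb E_q\|z(x)-z_0\|^2$. We use the Gibbs inequality $D_{\rm KL}(q\|\pi)+\mathbb E_qh\ge-\log\int e^{-h}\pi$. By (A.2), for any fixed $c>0$,
$$\int e^{-cD(\theta(\nu)-\theta_{0t})^2}\pi_\nu\le CD^{-1/2},\qquad\int e^{-cD\|z(x)-z_0\|^2}\pi_x\le CD^{-(d-1)/2}.\tag{D.4}$$
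Apply the Gibbs inequality conditionally on $x$ to half of the quadratic term in the lower bound of (D.1). This gives
$$F_t\ge\tfrac12\log D+cD\varrho_t^2-C(1+\zeta_t^2).\tag{D.5}$$
Sum over $t$, use $\varrho_t\gtrsim\varrho_0$, and apply the second bound of (D.4) in the same way. We obtain
$$F\ge\tfrac{m+d-1}2\log D+cmD\varrho_0^2-Cm\Omega^2 .$$
The Gaussian law with mean $(x^\circ,\nu_{01},\dots,\nu_{0m})$ and covariance $I/D$ is feasible. By (D.1) and Assumption 3, its objective is at most $\frac{m+d-1}2\log D+Cm\Omega^2$. Therefore $D\varrho_0^2\le C\Omega^2$.

Now replace only the conditional law of $\nu_t$ by $N(\nu_{0t},1/D)$. This is feasible and changes only $F_t$. Optimality and (D.1) give
$$F_t\le\tfrac12\log D+C(1+\zeta_t^2+D\varrho_0^2).$$
Comparison with (D.5) proves the lemma. ∎

**Proof of Theorem 4.2(a).** Let $\Lambda=-\mathbb E_q\nabla^2\log\Pi$, with blocks $\Lambda_{xx}$, $\Lambda_{xt}$ and $\Lambda_{tt}$. Its entries between distinct $\nu$ coordinates vanish. Differentiate the objective in $\sigma_t$, $s_t$ and $L$, which are free in both problems. Gaussian integration by parts, valid because $\log\Pi$ has bounded Hessian, gives
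$$\Lambda_{tt}\sigma_t=\sigma_t^{-1},\qquad L^\top\Lambda_{xt}+\Lambda_{tt}s_t=0,\qquad\Lambda_{xx}L+\sum_t\Lambda_{xt}s_t^\top=L^{-\top}.\tag{D.6}$$
Thus $\Lambda$ is the precision matrix of $q$, and
$$\Sigma_x^{-1}=\Lambda_{xx}-\sum_t\Lambda_{xt}\Lambda_{xt}^\top/\Lambda_{tt}.$$
By (D.2), Lemma D.2 and Assumption 3,
$$\Big\|\Lambda_{xx}-D\sum_tH_t\Big\|\le C\sqrt D\sum_t\omega_t,\qquad\|\Lambda_{xt}-D\gamma_t\|+|\Lambda_{tt}-Dg_t|\le C\sqrt D\,\omega_t.\tag{D.7}$$

We claim that every layer satisfies
$$\big\|\Lambda_{xt}\Lambda_{xt}^\top/\Lambda_{tt}-D\gamma_t\gamma_t^\top/g_t\big\|\le C\sqrt D\,\omega_t^3.$$
If $\omega_t\le c_1\sqrt D$ for a small enough constant $c_1$, then $\Lambda_{tt}\ge Dg_t/2$, and the claim follows from (D.7). Suppose instead that $\omega_t>c_1\sqrt D$. Integration by parts in $\varepsilon_t$ gives $\sigma_t\Lambda_{xt}=-\mathbb E_q(\varepsilon_t\nabla_x\mathcal L_t)$. By (D.6) and (D.2),
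$$\|\Lambda_{xt}\|^2/\Lambda_{tt}=\|\sigma_t\Lambda_{xt}\|^2\le C(D^2+D\zeta_t^2)\le C\sqrt D\,\omega_t^3.$$
The term $D\gamma_t\gamma_t^\top/g_t$ is $O(D)$ and obeys the same bound, so the claim holds here too.

Summing over layers and using (D.3),
$$\|(mD\Sigma_x)^{-1}-\mathcal I^*\|\le\frac C{m\sqrt D}\sum_t\omega_t^3=O_P(D^{-1/2}).\tag{D.8}$$
Result A.2 gives the total variation bound. By Theorem 4.1, the delta method and (D.8), $(x_0-\hat x)^\top\Sigma_x^{-1}(x_0-\hat x)\Rightarrow\chi^2_{d-1}$. This is the coverage statement. ∎

**Proof of Theorem 4.2(b).** We first prove (D.9) and (D.10) below under the weaker condition $m\le D^C$, for use in Appendix E. Markov's inequality with a large moment gives $\max_t\omega_t\le D^{1/20}$ with probability tending to one. Work on this event.

Any Gaussian vector $Y$, centered or not, has $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality then gives $\mathbb E(1\wedge\|Y\|^2)\ge(1\wedge\mathbb E\|Y\|^2)/24$. Together with (A.2) and Lemma D.2, this yields $\mathbb E_q\|v_t-v_{0t}\|^2\le C\omega_t^2/D$. Stationarity in the means and Assumption 3 now give
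$$\mathbb E_q\partial_\nu\mathcal L_t=-\mathbb E_q(\log\pi_\nu)'(\nu_t)=O(1),\qquad\sum_t\mathbb E_q\nabla_x\mathcal L_t=O(1)\ \text{ in the free case}.\tag{D.9}$$

Hold the data fixed, and let $v,v'$ be random points within $L^2$ distance $C\omega_t/\sqrt D$ of $v_{0t}$. Integrate (D.2) along the segment joining them. The Cauchy–Schwarz inequality gives
$$\big\|\mathbb E\{\nabla\mathcal L_t(v')-\nabla\mathcal L_t(v)\}+D\Gamma_t\mathbb E(v'-v)\big\|\le C\sqrt D\,\omega_t(\mathbb E\|v'-v\|^2)^{1/2}.\tag{D.10}$$

Now let $m\le D$. Maximize the likelihood over $\theta_t\in[a,b]$ and, in the free case, over $z$ in the closed simplex. Inequality (D.1) extends to $\mathcal U$ by continuity. The maximizing $z$ has $D\|z-z_0\|^2\le C\Omega^2$. In the free case this follows by comparison with the truth, and in the recentered case from the definition of $\Omega$. Comparing $\theta_t$ with $\theta_{0t}$ then gives $D(\theta_t-\theta_{0t})^2\le C\omega_t^2$. So the maximizer is interior, and $\|\hat v_t-v_{0t}\|\le C\omega_t/\sqrt D$.

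Let $\delta$ be the mean of $q$ minus $\hat v$. By (D.10),
$$D\Gamma_t\delta_t=\nabla\mathcal L_t(\hat v_t)-\mathbb E_q\nabla\mathcal L_t+O(\omega_t^2).$$
Take the inner product with $\delta_t$ and sum over $t$, noting that $\delta_x=0$ in the recentered case. The first term on the right sums to zero by the likelihood equations. The second is controlled by (D.9). Hence $\delta^\top\Lambda_0\delta\le C\sum_t\omega_t^2\|\delta_t\|$, and the Cauchy–Schwarz inequality gives
$$\delta^\top\Lambda_0\delta\le\frac CD\sum_t\omega_t^4=O_P(m/D).$$
By (A.1) and (D.7),
$$\|\Lambda_0^{-1/2}(\Lambda-\Lambda_0)\Lambda_0^{-1/2}\|_{\rm F}^2\le\frac CD\sum_t\omega_t^2=O_P(m/D).$$
Apply Result A.2 to the covariances and Pinsker's inequality to the shift in mean. ∎

## E Proof of Theorem 4.3

**Part (a).** We first show that
$$\nabla\ell_t(u_{0t})=DG_t\xi_t+O_L(1).\tag{E.1}$$
The left side equals $\sum_{j\ne i}w(u_0^\top\tilde y_j)\tilde y_j\{E_{ij}-\rho u_0^\top(\tilde y_j-y_j)\}$. By (C.1) and Result A.1, replacing $w(u_0^\top\tilde y_j)\tilde y_j$ by $w_jy_j$ costs $O_L(1)$.

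By Assumption 1, $y_{jk}$ is at a constant distance from the ends of the clipping interval. Clipping therefore moves a number by at most $C$ times its squared distance from $y_{jk}$. With (C.1), this gives
$$\tilde y_{jk}-y_{jk}=\frac{\sum_{l\in T_k}E_{jl}}{\rho|T_k|\bar\theta(T_k)}+O_L(D^{-1}).$$
Up to $O_L(1)$, the remaining term $\rho\sum_jw_jy_ju_0^\top(\tilde y_j-y_j)$ is thus a sum over at most $n^2$ edges with weights $O(1/n)$. That sum is $O_L(\sqrt\rho)$, which proves (E.1).

Apply (D.10) with $v=v_{0t}$ and $v'=v_t$ drawn from $q$. Multiply by $[I,-\gamma_t/g_t]$ and sum over $t$. Use (D.9), (E.1) and the identity
$$[I,-\gamma_t/g_t]\,\dot\phi_t^\top G_t=\theta_{0t}R^\top J^\top\Delta_t.$$
The result is $\mathcal I^*(\mu_x-x_0)=R^\top\psi+O_P(1/D)$. When $m=o(D)$, the remainder is $o_P((mD)^{-1/2})$. The delta method and the limit law of $\psi$ complete the proof. ∎

**Part (b).** Let $q,q'$ be the two minimizers, and work on the event $\omega:=\max_t\omega_t\le D^{1/20}$. Take $L=\Sigma_x^{1/2}$ in (3.3). By (D.6)–(D.8), both minimizers satisfy
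$$L=(mD\mathcal I^*)^{-1/2}+O(\omega^3/D),\qquad s_t=-(mD\mathcal I^*)^{-1/2}\gamma_t/g_t+O(\omega^3/D),$$
and $\sigma_t=(Dg_t)^{-1/2}+O(\omega/D)$.

Couple $q$ and $q'$ through the same Gaussian noise. Let $\delta$ be the mean of $q'$ minus that of $q$. Then $v_t'-v_t$ has $L^2$ norm at most $\|\delta_t\|+C\omega^3/D$. Put
$$\delta_{\max}=\max_t\|\delta_t\|,\qquad\tau=\sqrt D\,\omega\,\delta_{\max}+\omega^4/\sqrt D+1/m.$$
By (D.9), $\mathbb E_q\partial_\nu\mathcal L_t=\mu_t$ and $\mathbb E_{q'}\partial_\nu\mathcal L_t=\mu_t'-1$. Subtracting the two sets of stationarity equations and using (D.10) gives
$$D(\gamma_t^\top\delta_x+g_t\delta_{\nu_t})=1+O(\tau),\qquad\frac Dm\sum_t(H_t\delta_x+\gamma_t\delta_{\nu_t})=O(\tau).$$
Eliminating the $\delta_{\nu_t}$ yields $D\mathcal I^*\delta_x=-\bar\gamma+O(\tau)$, and then $D\delta_{\max}\le C(1+\tau)$. Since $\omega/\sqrt D\to0$, it follows that $D\delta_{\max}\le C$ and $\tau\to0$. This proves the expansion.

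Suppose $\|\bar\gamma\|\ge c$ and both estimators satisfy (4.1). By the delta method, $\sqrt{mD}(\mathcal I^*)^{1/2}(\mu_x-x_0)$ and its primed version both converge to $N(0,I)$. Their difference is $h_n+o_P(\|h_n\|)$ for deterministic vectors with $\|h_n\|\asymp\sqrt{m/D}\gtrsim1$. Tightness forces $h_n$ to be bounded. Along a subsequence it then has a nonzero limit, which contradicts the equality of the two limit laws. ∎

**Part (c).** Let $\Lambda$ be the precision matrix of $q$. Replacing each of two laws by the law of the difference of two independent draws removes the means and at most doubles their total variation distance. By Result A.2 and (A.1),
$$d_{\rm TV}\{q,N(\hat v,\Lambda_0^{-1})\}\gtrsim\min\Big[1,\Big\{\sum_t(\Lambda_{tt}/D-g_t)^2\Big\}^{1/2}\Big].\tag{E.2}$$
For Poisson edges $w(s)=1/s$. Hence $g_t=k_t\,\chi(\theta_{0t})$, where $\chi(\theta)=(\theta-a)^2(b-\theta)^2/\theta$ and $k_t\asymp1$ does not depend on $\theta_{0t}$. Choose $\theta^\circ\in(a+c_0,b-c_0)$ with $\chi'(\theta^\circ)\ne0$.

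We use Assouad's argument. Draw the $\theta_{0t}$ independently and uniformly from $\{\theta^\circ,\theta^\circ+D^{-1/2}\}$. The two possible values of $g_t$ differ by at least $cD^{-1/2}$. The two possible laws of layer $t$ have Kullback–Leibler divergence $O(n\rho/D)=O(1)$, and the other layers carry no information about $\theta_{0t}$. So any test between the two values errs with probability at least a constant $c_1>0$.

Apply this to the test that rounds $\Lambda_{tt}/D$ to the nearer value of $g_t$. The number of errors is at most $m$ and has mean at least $c_1m$. It is therefore at least $c_1m/2$ with probability at least $c_1/2$. On that event the sum in (E.2) is at least $cm/D$. The supremum over parameters is at least the average, which proves the claim. ∎
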